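# A Short Proof of the Two-Orbit Theorem for Locally $D$-optimal Designs on the $k$-dimensional Ball

Claude

*Autonomous unpublished manuscript*

### with logit and probit models as examples

*Abstract:* Radloff and Schwabe (2018b) described the locally $D$-optimal designs on a ball for multiple regression with a unimodal intensity function. We give a self-contained proof of their theorem that uses elementary calculus and the inequality between the arithmetic and geometric means. A single lemma shows that a two-orbit design satisfying the first-order conditions is optimal among all designs, and it also locates the orbits. Existence, uniqueness and the case distinction follow together. One exceptional subcase of the original statement turns out to be false. We give a counterexample and determine the optimal design in that subcase too. Logit and probit models are not affected.

*Key words and phrases:* $D$-optimality, first-order conditions, spherical design region, unimodal intensity function.

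## 1 Introduction

Radloff and Schwabe (2018a, 2018b) studied regression on the unit ball when the information in an observation is governed by an intensity function $\lambda$ of the linear predictor. In suitable coordinates the predictor is $\beta_0+\beta_1z_1$. We assume $\beta_1>0$ and put

$$q(t)=\lambda(\beta_0+\beta_1t),\qquad u=1/q .$$

Their first paper works with the following conditions, which hold for $q$ exactly when they hold for $\lambda$.

- (A1) $q>0$ and $q\in C^2(\mathbb R)$.
- (A2) $q'>0$ on $\mathbb R$.
- (A3) $u''$ is injective on $\mathbb R$.
- (A4) $q'/q$ is non-increasing.

Under (A1)–(A3) it obtains an optimal design on one pole and one parallel of the sphere. The second paper treats unimodal intensities, for which the one-dimensional problem goes back to Ford et al. (1992) and Biedermann et al. (2006). Its main result, Theorem 2, says that the optimal design lives on two parallels, called orbits, and gives their positions and weights. That theorem is our subject.

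The existing proof has four stages. It reduces the problem to invariant designs on the sphere, using disintegration and Haar measure. It bounds the number of orbits by the necessity part of the Kiefer–Wolfowitz theorem and a list of possible patterns of extrema. It imports the main theorem of the first paper for two of the three cases. In the third case it differentiates the determinant, which by itself gives only necessary conditions. The sequel, Radloff and Schwabe (2023), restates the theorem and builds on it.

We begin with the last stage and show that the first-order conditions are sufficient. The other three stages are then not needed.

Several ingredients are borrowed. The orbit designs and their determinant come from Radloff and Schwabe. So does the comparison of $u$ with a quadratic by way of second derivatives, which they attribute to Biedermann et al. (2006) and Konstantinou et al. (2014). The principle that a critical point in a small class of designs can be globally optimal appears in Hu et al. (2015, Theorem 2.2), for single-covariate models satisfying a complete class theorem. No result from these papers is assumed in our proof.

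## 2 General Model Description, Design, and Orbits

A design $\zeta$ is a probability measure on the unit ball $\mathbb B_k\subset\mathbb R^k$, $k\ge1$. Its marginal design is the distribution of the first coordinate. With $\boldsymbol f(\boldsymbol z)=(1,z_1,\dots,z_k)^\top$, its information matrix is

$$\boldsymbol M(\zeta)=\int\lambda\big(\boldsymbol f(\boldsymbol z)^\top\boldsymbol\beta\big)\,\boldsymbol f(\boldsymbol z)\boldsymbol f(\boldsymbol z)^\top\,\zeta(\mathrm d\boldsymbol z).$$

The design is (locally) $D$-optimal if it maximizes $\det\boldsymbol M(\zeta)$. An orthogonal change of coordinates preserves the ball and the determinant, so we take $\boldsymbol\beta=(\beta_0,\beta_1,0,\dots,0)^\top$ with $\beta_1>0$.

For $k\ge2$ and $t\in[-1,1]$, let $\eta_t$ be the uniform distribution on the orbit $\{\boldsymbol z:\|\boldsymbol z\|=1,\ z_1=t\}$. Symmetry under permutations and sign changes of $z_2,\dots,z_k$ shows that its information matrix is

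$$\boldsymbol M_t=q(t)\,\operatorname{diag}\left(\begin{pmatrix}1&t\\t&t^2\end{pmatrix},\ \frac{1-t^2}{k-1}\,\mathbb I_{k-1}\right).\tag{2.1}$$

For $k=1$, let $\eta_t$ be the point mass at $t$, and omit all blocks, factors and terms involving $k-1$.

A triple $(x,y,\alpha)$ in the compact set $T=\{-1\le y\le x\le1,\ 0\le\alpha\le1\}$ defines the two-orbit design $\alpha\eta_x+(1-\alpha)\eta_y$. Its information matrix $\boldsymbol M=\alpha\boldsymbol M_x+(1-\alpha)\boldsymbol M_y$ satisfies

$$\det\boldsymbol M=\alpha(1-\alpha)\,q(x)\,q(y)\,(x-y)^2\Big(\frac S{k-1}\Big)^{k-1},\tag{2.2}$$

where $S=\alpha\,q(x)(1-x^2)+(1-\alpha)\,q(y)(1-y^2)$. If $\boldsymbol M$ is regular, then $y<x$ and $0<\alpha<1$, and we define the sensitivity function

$$\psi(t)=\operatorname{tr}(\boldsymbol M^{-1}\boldsymbol M_t)=q(t)\,p(t).\tag{2.3}$$

By (2.1), $p$ is a polynomial of degree at most two. We use these formulas for all real $t$.

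The following lemma is the easy direction of the theorem of Kiefer and Wolfowitz (1960), with its standard proof.

**Lemma 1.** *Suppose that a two-orbit design has regular $\boldsymbol M$ and that $\psi<k+1$ on $[-1,1]\setminus\{x,y\}$. Then it is $D$-optimal, and every $D$-optimal design has the same marginal design.*

*Proof.* Write $\boldsymbol M=\operatorname{diag}(\boldsymbol A,b\,\mathbb I_{k-1})$. On the ball we have $z_2^2+\dots+z_k^2\le1-z_1^2$, so

$$\boldsymbol f(\boldsymbol z)^\top\boldsymbol M^{-1}\boldsymbol f(\boldsymbol z)=(1,z_1)\boldsymbol A^{-1}(1,z_1)^\top+\frac{z_2^2+\dots+z_k^2}{b}\le p(z_1).$$

For any design $\zeta$, apply the arithmetic–geometric mean inequality to the eigenvalues of $\boldsymbol N=\boldsymbol M^{-1/2}\boldsymbol M(\zeta)\boldsymbol M^{-1/2}$:

$$\Big(\frac{\det\boldsymbol M(\zeta)}{\det\boldsymbol M}\Big)^{1/(k+1)}\le\frac{\operatorname{tr}\boldsymbol N}{k+1}\le\int\frac{\psi(z_1)}{k+1}\,\zeta(\mathrm d\boldsymbol z)\le1 .$$

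This proves optimality. If $\zeta$ is optimal too, equality holds throughout. Then its marginal design is concentrated on $\{x,y\}$ and $\boldsymbol N=\mathbb I_{k+1}$, that is, $\boldsymbol M(\zeta)=\boldsymbol M$. Comparing first rows gives $\int q(z_1)(z_1-y)\,\mathrm d\zeta=\alpha\,q(x)(x-y)$, so the weight at $x$ is $\alpha$. ∎

## 3 Logit, probit and other unimodal models

The logit and probit intensities,

$$\lambda_{\rm logit}(t)=\frac{e^t}{(1+e^t)^2},\qquad\lambda_{\rm probit}(t)=\frac{\phi(t)^2}{\Phi(t)(1-\Phi(t))},$$

are not monotone. Here $\phi$ and $\Phi$ are the standard normal density and distribution function. For an intensity with mode $c_\lambda$, put $c=(c_\lambda-\beta_0)/\beta_1$. Besides (A1), Radloff and Schwabe (2018b) assume the following.

- (A2′) $q'>0$ on $(-\infty,c)$ and $q'<0$ on $(c,\infty)$.
- (A3′) $u''$ is injective on each of $(-\infty,c]$ and $[c,\infty)$.
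- (A5) $u(t)/t^2\to\infty$ as $t\to+\infty$.

By (A1) and (A3′), $u''$ is strictly monotone on each half-line. On $[c,\infty)$ it must increase, since otherwise $u$ would be bounded there by a quadratic, contrary to (A5). Hence

$$u''\text{ is strictly decreasing on }\{t\le d\}\text{ and strictly increasing on }\{t\ge d\},\tag{3.1}$$

where either $d=c$ or $d=-\infty$. The second alternative means that $u''$ increases on the whole line.

**Lemma 2.** *Let $g\in C^2(\mathbb R)$ and $d\in[-\infty,\infty]$, with $g''$ strictly decreasing on $\{t\le d\}$ and strictly increasing on $\{t\ge d\}$. Let $-1\le y<x\le1$ and*

$$g(x)=g(y)=0,\qquad g'(x)\le0\le g'(y),$$

*where $g'(x)=0$ if $x<1$, and $g'(y)=0$ if $y>-1$. Then $g>0$ on $[-1,1]\setminus\{x,y\}$, and*

$$x<1\ \Rightarrow\ d<x,\qquad\qquad y>-1\ \Rightarrow\ y<d.\tag{3.2}$$

*Proof.* Suppose $g'(s)=0\le g''(s)$. Then $g''$ is positive as we move from $s$ away from $d$. Therefore

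$$g'>0\text{ on }(s,\infty)\ \text{ if }s\ge d,\qquad g'<0\text{ on }(-\infty,s)\ \text{ if }s\le d.\tag{$*$}$$

If $g\le0$ somewhere in $(y,x)$, its minimum over $[y,x]$ is attained at an inner point $s$. Then $(*)$ gives $g'(x)>0$ or $g'(y)<0$, a contradiction. So $g>0$ on $(y,x)$.

Let $x<1$. Since $g(x)=g'(x)=0$ and $g>0$ just left of $x$, we have $g''(x)\ge0$. Thus $(*)$ applies with $s=x$. Its second alternative is excluded by $g'(y)\ge0$. Hence $x>d$ and $g>0$ on $(x,\infty)$. The case $y>-1$ is symmetric. ∎

To state the theorem, we say that a triple $(x,y,\alpha)$ has **upper form** if $x=1$, $\alpha=\frac1{k+1}$, and $y$ is as follows. For $k\ge2$, it lies in $(-1,1)$ and solves

$$\frac{q'(y)}{q(y)}=\frac{2(1+ky)}{k(1-y^2)}.\tag{3.3}$$

For $k=1$, the right-hand side is read as $2/(1-y)$. Then $y$ is the only solution in $[-1,1)$, or there is no such solution and $y=-1$.

A triple has **lower form** if $y=-1$, $\alpha=\frac k{k+1}$, and $x$ is as follows. For $k\ge2$, it lies in $(-1,1)$ and solves

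$$\frac{q'(x)}{q(x)}=\frac{2(-1+kx)}{k(1-x^2)}.\tag{3.4}$$

For $k=1$, the right-hand side is read as $-2/(1+x)$. Then $x$ is the only solution in $(-1,1]$, or there is no such solution and $x=1$.

**Theorem 1.** *Assume (A1), (A2′), (A3′) and (A5). There is a $D$-optimal two-orbit design. All $D$-optimal designs have the same marginal design, which has exactly two support points $x^*>y^*$, with weights $\alpha^*$ and $1-\alpha^*$.*

*a) If $c>1$, then $(x^*,y^*,\alpha^*)$ has upper form, with one exception: if $k\ge2$ and $u''$ increases on all of $\mathbb R$, it has lower form.*

*b) If $c<-1$, then $(x^*,y^*,\alpha^*)$ has lower form.*

*c) If $c\in[-1,1]$, then any solution with $-1<y<x<1$ and $0<\alpha<1$ of*

$$\begin{aligned}
\frac{q'(x)}{q(x)}+\frac2{x-y}+(k-1)\,\alpha\,\frac{q'(x)(1-x^2)-2x\,q(x)}S&=0,\\
\frac{q'(y)}{q(y)}-\frac2{x-y}+(k-1)(1-\alpha)\,\frac{q'(y)(1-y^2)-2y\,q(y)}S&=0,\\
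\frac1\alpha-\frac1{1-\alpha}+(k-1)\,\frac{q(x)(1-x^2)-q(y)(1-y^2)}S&=0
\end{aligned}\tag{3.5}$$

*equals $(x^*,y^*,\alpha^*)$. If there is no such solution, then $(x^*,y^*,\alpha^*)$ has upper or lower form.*

*Under (A4), each of (3.3) and (3.4) has at most one solution in its stated range.*

Apart from the exception in a), this is Theorem 2 of Radloff and Schwabe (2018b), where $x^*,y^*,\alpha^*$ are called $x_{11}^*,x_{12}^*,w_1$. Example 2 shows that the exception really occurs.

*Proof.* Let $L(x,y,\alpha)=\log\det\boldsymbol M$. By (2.2), its partial derivatives $L_x,L_y,L_\alpha$ are the left-hand sides of (3.5).

*Step 1: the first-order conditions are sufficient.* Call a triple in $T$ *stationary* if $\boldsymbol M$ is regular and

$$L_\alpha=0,\qquad L_y\le0\le L_x,\qquad L_x=0\text{ if }x<1,\qquad L_y=0\text{ if }y>-1 .$$

The continuous function (2.2) has a positive maximum on $T$, and any maximizer is stationary.

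Now take any stationary triple. The rule $\mathrm d\log\det\boldsymbol M=\operatorname{tr}(\boldsymbol M^{-1}\mathrm d\boldsymbol M)$ gives

$$L_x=\alpha\,\psi'(x),\qquad L_y=(1-\alpha)\,\psi'(y),\qquad L_\alpha=\psi(x)-\psi(y).$$

Also $\alpha\psi(x)+(1-\alpha)\psi(y)=\operatorname{tr}\mathbb I_{k+1}=k+1$, so $\psi(x)=\psi(y)=k+1$. Put

$$g=(k+1-\psi)\,u=(k+1)\,u-p .$$

At $x$ and $y$ we have $g=0$ and $g'=-u\psi'$. Moreover, $g''$ differs from $(k+1)u''$ by a constant. By (3.1) and stationarity, Lemma 2 applies and yields $\psi<k+1$ on $[-1,1]\setminus\{x,y\}$.

By Lemma 1, the design is $D$-optimal and determines the marginal of every $D$-optimal design. So there is exactly one stationary triple $(x^*,y^*,\alpha^*)$, and it satisfies (3.2).

*Step 2: designs containing a pole.* For $x=1$, the determinant (2.2) is a constant multiple of

$$\alpha(1-\alpha)^k\,q(y)^k(1-y)^{k+1}(1+y)^{k-1}.$$

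Thus $L_\alpha=0$ means $\alpha=\frac1{k+1}$, and

$$L_y=k\,\frac{q'(y)}{q(y)}-\frac{k+1}{1-y}+\frac{k-1}{1+y}$$

vanishes exactly at the solutions of (3.3). Under (A4) it is strictly decreasing, so there is at most one solution. For $k\ge2$, regularity excludes $y=-1$, so $x^*=1$ implies upper form. The reflection $t\mapsto-t$ gives the corresponding statements for $y^*=-1$, equation (3.4) and lower form.

*Step 3: the three cases.* By (3.2), $d>1$ forces $x^*=1$, and $d<-1$ forces $y^*=-1$. Since $d\in\{c,-\infty\}$, this proves a) and b) for $k\ge2$.

In c), a solution of (3.5) is stationary and hence equals $(x^*,y^*,\alpha^*)$. If there is none, the stationary triple must have $x^*=1$ or $y^*=-1$. This completes the proof for $k\ge2$.

*Step 4: the endpoint rule for $k=1$.* If $c>1$, then $L_x=q'(x)/q(x)+2/(x-y)$ is always positive. Hence $x^*=1$, and $y^*$ equals $-1$ or solves (3.3). Any solution $y$ makes $(1,y,\frac12)$ stationary, so it equals $y^*$. This proves a), and b) is symmetric.

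In c), suppose $y^*=-1$. Then $x^*$ equals $1$ or solves (3.4). The derivative $L_x(x,-1,\frac12)$ has the sign of $h(x)=2u(x)-(1+x)u'(x)$, which is positive on $[-1,c]$. For $x>c$ we have $0<u'(x)<(x-c)u''(x)$, because $u'(c)=0$ and $u''$ increases there. So $h'(x)=u'(x)-(1+x)u''(x)<0$ for $x>c$. A solution of (3.4) is therefore the unique maximizer of $L(\cdot,-1,\frac12)$ and equals $x^*$. If instead $x^*=1$ and $y^*>-1$, then $d=c$ by (3.2), and the reflected argument applies. ∎

**Example 1 (logit and probit).** We have $1/\lambda_{\rm logit}(t)=2+2\cosh t$. The standard formula $(1-\Phi(t))/\phi(t)=\int_0^\infty e^{-ts-s^2/2}\,\mathrm ds$ gives

$$\frac1{\lambda_{\rm probit}(t)}=\int_0^\infty\!\!\int_0^\infty\cosh\big(t(r-s)\big)\,e^{-(r^2+s^2)/2}\,\mathrm dr\,\mathrm ds .$$

Both reciprocals are everywhere convergent power series in $t^2$ with positive coefficients. So (A1), (A2′), (A3′) and (A5) hold with $d=c=-\beta_0/\beta_1$, and the exception does not arise.

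**Example 2 (the exception).** Let $\lambda(t)=1/(e^t-t)$, $\beta_0=-2$ and $\beta_1=1$. Then $u'(t)=e^{t-2}-1$ and $u''(t)=e^{t-2}$. Conditions (A1), (A2′), (A3′) and (A5) hold with $c=2$, but $d=-\infty$. For every $k\ge2$ we obtain $y^*=-1$ and $x^*<1$, whereas the original case a) asserts $x^*=1$.

As a numerical check, take $k=2$. The best triple of upper form has $y\approx-0.335$ and determinant about $0.0290$. The triple $(0.637,-1,\frac23)$ has determinant about $0.0295$.

## 4 Summary and Discussion

The proof rests on one observation: the first-order conditions for a two-orbit design are exactly the conditions on $g$ at $x$ and $y$ in Lemma 2. That lemma gives global optimality, and through (3.2) it decides which pole appears in a) and b). In particular, (3.5) has at most one admissible solution, even without (A4).

Steps 1 and 2 use only (A1) and (3.1), with an arbitrary $d\in[-\infty,\infty]$. They therefore also apply when the turning point of $u''$ differs from the mode, as allowed in Radloff and Schwabe (2023).

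They apply to the monotone models of Radloff and Schwabe (2018a) as well, because (A1)–(A3) force $d=\infty$. To see this, suppose $u''$ were increasing. If it were positive somewhere, $u'$ would eventually be positive, contrary to (A2). Otherwise $u$ would be concave and strictly decreasing, and hence eventually negative.

This last argument needs the whole real line, which explains the exception. The original proof of a) invokes the monotone theorem after checking (A2) and (A3) on $[-1,1]$ only, and there they do not determine whether $u''$ increases or decreases.

The original statement is correct as it stands if (A3′) is read as requiring $u''$ to change direction at $c$. It is also correct if (A5) is imposed at $-\infty$ too, since $d=-\infty$ bounds $u$ by a quadratic on $(-\infty,c]$. For the same reason it is correct under (A4), where $\log u$ is convex and so $u$ grows at least exponentially as $t\to-\infty$.
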